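# A Short Convergence Proof for Extended Stochastic Gradient MCMC in Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

## Summary

Extended stochastic gradient Langevin dynamics performs Bayesian variable selection with mini-batches of data, but its convergence proof rests on the discretization theory of the Langevin diffusion and on laws of large numbers for Markov chains. This paper derives all three parts of the convergence theorem from one second-moment recursion. Under the conditions of the theorem, the posterior and the algorithm concentrate at the same point and on the same model, so they need not be compared in any other way. The original proof uses four premises that are missing from its list of conditions. We state them and show that none can be omitted.

*Some key words:* Posterior concentration; Stochastic gradient Langevin dynamics; Subsampling; Variable selection.

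## 1. Introduction

Stochastic gradient Langevin dynamics (Welling & Teh, 2011) is a standard tool of Bayesian computing for large datasets. Its theory includes weak-error analyses (Teh et al., 2016; Vollmer et al., 2016), Wasserstein bounds obtained by coupling with the diffusion or its discretization (Dalalyan & Karagulyan, 2019; Paulin & Whalley, 2026; Xiong & Rao, 2026), and comparisons with stochastic gradient descent (Brosse et al., 2018).

Song et al. (2020) extended the algorithm to variable selection by treating the model as a latent variable. Their Theorem 1 gives convergence of the law of the iterates, of ergodic averages, and of model frequencies. The first part is proved by extending Theorem 4 of Dalalyan & Karagulyan (2019) to state-dependent noise. The second adds a law of large numbers for Markov chains. The third adds mean-value expansions of the model probabilities and further laws of large numbers. We know of no simpler proof. The recent bounds of Paulin & Whalley (2026) and Xiong & Rao (2026) are sharper in the learning rate, but they require unbiased and sub-Gaussian gradient errors, respectively, and they rely on the diffusion analysis of Pedrotti & Whalley (2026).

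This paper gives a proof that uses only an integration by parts, the expansion of a square, and a union bound. The closest earlier idea is due to Brosse et al. (2018), who showed that for large samples stochastic gradient Langevin dynamics is close in Wasserstein distance to stochastic gradient descent. Our recursion is the usual one for the latter algorithm (Nemirovski et al., 2009), with the bias absorbed as in Ajalloeian & Stich (2020). The posterior moment bound is in Proposition 1 of Durmus & Moulines (2019). Both are proved below. Our contribution is to show that they yield the whole theorem once it is noticed that the best-fitting model cannot vary with the parameter.

## 2. A Brief Review of Extended Stochastic Gradient Langevin Dynamics

The data $X_N$ consist of $N$ observations and are held fixed. Let $\theta\in\mathbb R^p$ be the parameter, and let $\mathcal S$ be the set of models, with $|\mathcal S|\le 2^p$. In regression, a model $S$ is a binary vector $\gamma_S$, and its coefficient vector is the elementwise product of $\theta$ and $\gamma_S$. All densities are positive and continuously differentiable in $\theta$.

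Let $L_N(S,\theta)$ and $L_n(S,\theta)$ be the average log-likelihoods of the full data and of a mini-batch of size $n$. Let $X_{n,N}$ denote the mini-batch replicated to size $N$. Then

$$
\pi(\theta,S\mid X_N)\propto\pi(\theta,S)e^{NL_N(S,\theta)},\qquad
\pi(\theta,S\mid X_{n,N})\propto\pi(\theta,S)e^{NL_n(S,\theta)} .
$$

The target is $\pi_*=\pi(\theta\mid X_N)=e^{-f(\theta)}$.

**Algorithm 1** (Song et al., 2020). Start from $\theta^{(0)}$ with finite second moment, and repeat the following steps.

(i) Draw a fresh mini-batch of size $n$, with or without replacement.

(ii) Generate models $S_1^{(t)},\dots,S_m^{(t)}$ by a Markov chain with target $\pi(S\mid\theta^{(t)},X^{(t)}_{n,N})$.

(iii) With a fresh $\eta_{t+1}\sim N(0,I_p)$, set

$$
\theta^{(t+1)}=\theta^{(t)}+\frac{\epsilon}{2m}\sum_{k=1}^m\nabla\log\pi(\theta^{(t)}\mid S_k^{(t)},X_{n,N}^{(t)})+(\epsilon\tau)^{1/2}\eta_{t+1}.
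$$

Here $\epsilon$ is the learning rate and $\tau$ is a fixed temperature. Define the gradient error $\zeta^{(t)}$ by writing the update as

$$
\theta^{(t+1)}=\theta^{(t)}+\frac\epsilon2\{\zeta^{(t)}-\nabla f(\theta^{(t)})\}+(\epsilon\tau)^{1/2}\eta_{t+1}. \tag{1}
$$

Let $\pi_t$ be the law of $\theta^{(t)}$, let $E_t$ denote expectation given $\theta^{(t)}$, and let $\hat\pi_t(S)=m^{-1}\sum_kI(S_k^{(t)}=S)$. We write $a\prec b$ if $a/b\to0$ as $N\to\infty$. The positive constants $c$ and $C$ do not depend on $N$, $t$, $\theta$ or $S$, and $C$ may change from line to line.

## 3. Convergence through Concentration at the Mode

Condition (A.1) of the Appendix says that $f$ is $q$-strongly convex with a $Q$-Lipschitz gradient, where $q$ and $Q$ are of order $N$. Let $\theta_*$ be the minimizer of $f$, and put

$$
D_t=E\|\theta^{(t)}-\theta_*\|^2,\qquad w(\theta)=1+\|\theta-\theta_*\|^2 .
$$

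**Lemma 1.** *Assume (A.1).*

(i) *The posterior satisfies $\int\|\theta-\theta_*\|^2\pi_*(\theta)\,d\theta\le p/q$.*

(ii) *Suppose that $\epsilon\le q/(4Q^2)$ and that, for some $a\le1/8$ and all $t$,*

$$
\|E_t\zeta^{(t)}\|^2+\epsilon q\,E_t\|\zeta^{(t)}\|^2\le aq^2w(\theta^{(t)}). \tag{2}
$$

*Then $D_t\le(1-\epsilon q/2)^tD_0+2a+2\tau p/q$.*

### 3.1. Bayesian Variable Selection

The conditions are listed in the Appendix. Conditions (A.1)–(A.4) are those of Song et al. (2020). Conditions (B.1)–(B.4) are the further premises of their proof:

- (B.1) is the pair of moment bounds on $\zeta^{(t)}$ with which that proof begins. They are attributed there to (A.3), but do not follow from it.
- (B.2) is the Gaussian tail bound that it applies to the mini-batch log-likelihood.
- (B.3) bounds the prior odds of two models, which its formulae take to be one.
- (B.4) is the $O(1/m)$ bias that it ascribes to the inner chain.

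Thus we assume nothing beyond what the original proof uses. Section 4 shows that the theorem becomes false if any of the four is deleted.

**Theorem 1.** *Assume (A.1)–(A.3) and (B.1). Let $N\ge n\succ p$, $m\succ p^{1/2}$ and $\epsilon\prec1/N$. Then the following hold as $N\to\infty$.*

(i) *In the second-order Wasserstein distance, $\limsup_{t\to\infty}W_2(\pi_t,\pi_*)\to0$.*

(ii) *If $\rho$ is $\alpha$-Lipschitz for a constant $\alpha$, and $\pi_*(\rho)$ is its posterior mean, then*

$$
\limsup_{T\to\infty}E\Big|\frac1T\sum_{t=1}^T\rho(\theta^{(t)})-\pi_*(\rho)\Big|\to0 .
$$

(iii) *If (A.4) and (B.2)–(B.4) also hold, then*

$$
\limsup_{T\to\infty}E\max_{S\in\mathcal S}\Big|\frac1T\sum_{t=1}^T\hat\pi_t(S)-\pi(S\mid X_N)\Big|\to0 .
$$

Parts (ii) and (iii) give convergence in mean, which implies the convergence in probability originally stated. Explicit bounds are given in (6), (7) and (10).

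Although it is not part of their theorem, Song et al. (2020) also display the rate

$$
\limsup_{t\to\infty}W_2^2(\pi_t,\pi_*)=O\Big(\frac p{m^2}+\frac{\epsilon Np}{mn}+\epsilon p\Big) \tag{3}
$$

for $\tau=1$. Our proof gives $p/N$ in place of $\epsilon p$, and hence gives (3) whenever $m=O(N^{1/2})$. The supplementary material obtains (3) for all $m$ from the same recursion.

### 3.2. The Gradient Error

Condition (B.1) is restrictive. The $m$ draws share one mini-batch, so averaging them does not reduce the subsampling variance. Moreover, the log-likelihood is no longer additive over observations once the model is summed out, so subsampling can itself cause bias. Lemma 1 needs only (2), which can be verified directly from conditions on the likelihood, the prior and the inner chain.

**Theorem 2.** *Theorem 1 remains true if (B.1) is replaced by conditions (C.1)–(C.3) of the supplementary material.*

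This result is not used in the proof of Theorem 1.

## 4. Illustrative Examples

The first example shows that (B.1) cannot be deleted, even with full batches and exact independent draws of the models. Take a regression whose covariates are all zero, with prior $\theta\sim N(0,I_p/N)$. Then $\pi_*$ equals the prior, and (A.1) and (A.2) hold. Put $\omega=Np^{1/2}$. Given $\theta$, let the inclusion indicators be independent with success probabilities

$$
u_1=\tfrac12+\tfrac14\sin(\omega\theta^1),\qquad u_2=\tfrac12+\tfrac14\cos(\omega\theta^1),\qquad u_j=\tfrac12\quad(j>2),
$$

where $\theta^1$ is the first coordinate. The coordinates of $\theta$ are independent given $S$, and

$$
\nabla\log\pi(\theta\mid S,X_N)=-N\theta+\nabla\log\pi(S\mid\theta).
$$

The last term has norm at most $2\omega$, so (A.3) holds. Given $\theta$, it has mean zero and mean square $\sum_j(u_j')^2/\{u_j(1-u_j)\}\ge\omega^2/4$. Hence

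$$
D_{t+1}\ge(1-\epsilon N)D_t+\frac{\epsilon^2N^2p}{16m},\qquad \liminf_{t\to\infty}D_t\ge\frac{\epsilon Np}{16m}.
$$

Choose $n=N$, $p=\lceil N^{1/2}\rceil$, $m=\lceil p^{2/3}\rceil$ and $\epsilon=p^{-1/6}/N$. The growth conditions hold, yet the lower bound diverges. Since $W_2(\pi_t,\pi_*)\ge D_t^{1/2}-(p/N)^{1/2}$, part (i) fails.

For part (iii), let $\theta\sim N(0,I_p/N)$ be independent of the model and the data. Then $\zeta^{(t)}=0$, and (A.1)–(A.3) and (B.1) hold. Take $N=n^2$ with $n$ even and $p=\lceil n^{1/2}\rceil$, and subsample with replacement. Let $\ell_j(i)$ be the log-likelihood of observation $i$ under model $j$, with $\ell_0=0$. Unless stated otherwise, the prior on models is uniform and the draws are exact. Each case below satisfies (A.4) and violates only the condition named.

*Condition (B.2).* Let $\ell_j(i)=-1+2nI(i=j)$ for $j=1,\dots,N$. The posterior probability of model 0 tends to one, and every $L_n$ has variance at most $4/n$. However, every mini-batch gives model 0 probability at most $e^{-N}$.

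*Condition (B.3).* Take two models. Let $\ell_1$ equal $0$ on half of the data and $-2$ on the other half, and give model 1 prior odds $2e^N$. Its posterior probability is $2/3$. Its mini-batch log-odds are symmetric about $\log2$ and diverge in absolute value in probability, so its long-run frequency tends to $1/2$.

*Condition (B.4).* Take two models with $\ell_1=-1$, and an inner chain that never leaves model 1.

## 5. Discussion

The proof shows what the convergence theorem measures. Since $p/N\to0$, a point mass at the posterior mode also satisfies parts (i) and (ii), and the theorem holds at every fixed temperature. It therefore justifies point estimation and model selection. A guarantee for credible sets would require an error that is small relative to the posterior spread.

The argument also covers decaying learning rates. If $\epsilon_t\to0$, then (4) below gives $D_{t+1}-b\le(1-\epsilon_{t+1}q/2)(D_t-b)$ for all large $t$, where $b=2a+2\tau p/q$. Thus $\limsup_tD_t\le b$ whenever $\sum_t\epsilon_t=\infty$, and the rest of the proof is unchanged.

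## Appendix

### A.1. Proof of Lemma 1

*Part (i).* Since $\nabla f(\theta_*)=0$, condition (A.1) gives

$$
(\theta-\theta_*)^T\nabla f(\theta)\ge q\|\theta-\theta_*\|^2,\qquad\|\nabla f(\theta)\|\le Q\|\theta-\theta_*\| .
$$

The density $e^{-f}$ has Gaussian tails, so integration by parts yields

$$
p=\int(\theta-\theta_*)^T\nabla f(\theta)e^{-f(\theta)}d\theta\ge q\int\|\theta-\theta_*\|^2e^{-f(\theta)}d\theta .
$$

*Part (ii).* Write $\Delta=\theta^{(t)}-\theta_*$, $g=\nabla f(\theta^{(t)})$ and $\zeta=\zeta^{(t)}$. Expand the square in (1), and use $x^Ty\le q\|x\|^2/4+\|y\|^2/q$ and $\epsilon Q^2\le q/4$:

$$
\begin{aligned}
D_{t+1}&=D_t-\epsilon E(\Delta^Tg)+\epsilon E(\Delta^TE_t\zeta)+\frac{\epsilon^2}4E\|\zeta-g\|^2+\epsilon\tau p\\
&\le\Big(1-\epsilon q+\frac{\epsilon q}4+\frac{\epsilon^2Q^2}2\Big)D_t+\frac\epsilon qE\|E_t\zeta\|^2+\frac{\epsilon^2}2E\|\zeta\|^2+\epsilon\tau p\\
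&\le\Big(1-\frac{5\epsilon q}8\Big)D_t+\epsilon qa(1+D_t)+\epsilon\tau p .
\end{aligned}
$$

The last step uses (2), and all terms are finite by induction. Since $a\le1/8$,

$$
D_{t+1}\le(1-\epsilon q/2)D_t+\epsilon qa+\epsilon\tau p . \tag{4}
$$

Summing the geometric series completes the proof. ∎

### A.2. Proof of Theorem 1

Fix $r\in(0,\infty]$, independent of $N$. Put $U=\{\theta:\|\theta-\theta_*\|<r\}$ and $\xi_S(\theta)=L_n(S,\theta)-L_N(S,\theta)$. The stated conditions of Song et al. (2020) are as follows.

**(A.1)** The function $f$ is $q$-strongly convex and $\nabla f$ is $Q$-Lipschitz, with $cN\le q\le Q\le CN$.

**(A.2)** $\int\|\theta\|^2\pi_*(\theta)\,d\theta\le Cp$.

**(A.3)** $\max_SE_{X_N}\|\nabla\log\pi(\theta\mid S,X_N)\|^2\le CN^2(\|\theta\|^2+p)$, where $E_{X_N}$ averages over the data.

**(A.4)** There is a constant $\delta>0$ such that, for each $\theta\in U$, the largest of the values $L_N(S,\theta)$, $S\in\mathcal S$, exceeds the second largest by at least $\delta$.

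The original (A.4) is the case $r=\infty$. We also allow finite $r$, because in regression all models have the same likelihood at $\theta=0$. As in the original proof, (A.3) has no further role once (B.1) is granted. The remaining premises are as follows.

**(B.1)** For all $t$,

$$
\|E_t\zeta^{(t)}\|^2\le\frac{CN^2(\|\theta^{(t)}\|^2+p)}{m^2},\qquad
E_t\|\zeta^{(t)}-E_t\zeta^{(t)}\|^2\le\frac{CN^2(\|\theta^{(t)}\|^2+p)}{mn}.
$$

**(B.2)** $\operatorname{pr}\{|\xi_S(\theta)|>x\}\le2e^{-cnx^2}$ for all $x>0$, $S\in\mathcal S$ and $\theta\in U$.

**(B.3)** $\pi(S\mid\theta)/\pi(S'\mid\theta)\le e^{N\delta/4}$ for all $S,S'\in\mathcal S$ and $\theta\in U$.

**(B.4)** Given $\theta^{(t)}$ and the mini-batch, the mean of $\hat\pi_t(S)$ is within $C/m$ of $\pi(S\mid\theta^{(t)},X_{n,N}^{(t)})$.

*Part (i).* By (A.2) and Lemma 1(i), $\|\theta_*\|^2\le Cp$, so $\|\theta\|^2+p\le Cp\,w(\theta)$. Hence (B.1) gives (2) with $a=C\{p/m^2+\epsilon Np/(mn)\}\to0$. Since $\epsilon\prec1/N$, Lemma 1(ii) applies for large $N$ and gives

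$$
D_t\le(1-\epsilon q/2)^tD_0+C\Big(\frac p{m^2}+\frac{\epsilon Np}{mn}+\frac pN\Big). \tag{5}
$$

Thus $\limsup_tD_t\to0$, and also $p/q\to0$. Let $Y\sim\pi_*$ be independent of the algorithm. The triangle inequality through $\theta_*$ gives

$$
W_2(\pi_t,\pi_*)\le(E\|\theta^{(t)}-Y\|^2)^{1/2}\le D_t^{1/2}+(p/q)^{1/2}, \tag{6}
$$

which proves part (i).

*Part (ii).* By independence and Jensen's inequality, $E|\rho(\theta^{(t)})-\pi_*(\rho)|\le\alpha E\|\theta^{(t)}-Y\|$. Therefore

$$
E\Big|\frac1T\sum_{t=1}^T\rho(\theta^{(t)})-\pi_*(\rho)\Big|\le\frac\alpha T\sum_{t=1}^TD_t^{1/2}+\alpha(p/q)^{1/2}, \tag{7}
$$

and (5) proves part (ii).

*Part (iii).* For each $S$, the set of $\theta\in U$ at which $S$ is the strict maximizer of $L_N(\cdot,\theta)$ is open. By (A.4), these disjoint sets cover the connected set $U$. Hence a single model $S_*$ is the maximizer throughout $U$.

Let $\theta\in U$ and suppose that $\max_S|\xi_S(\theta)|\le\delta/4$. Then $L_n(S,\theta)\le L_n(S_*,\theta)-\delta/2$ for every $S\ne S_*$. By (B.3), the conditional odds of $S$ against $S_*$ are at most $e^{-N\delta/4}$, so

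$$
1-\pi(S_*\mid\theta,X_{n,N})\le2^pe^{-N\delta/4}.
$$

The same bound holds with $X_N$ in place of $X_{n,N}$, which is the case $\xi_S=0$. Integrate that bound against $\pi_*$, using Lemma 1(i) and Markov's inequality outside $U$, to obtain

$$
1-\pi(S_*\mid X_N)\le2^pe^{-N\delta/4}+p/(qr^2). \tag{8}
$$

For the algorithm, $\operatorname{pr}(\theta^{(t)}\notin U)\le D_t/r^2$, and the mini-batch is independent of $\theta^{(t)}$. A union bound in (B.2), followed by (B.4), gives

$$
E\{1-\hat\pi_t(S_*)\}\le2^pe^{-N\delta/4}+2^{p+1}e^{-cn\delta^2/16}+C/m+D_t/r^2. \tag{9}
$$

Any two probability vectors satisfy $\max_S|\mu(S)-\nu(S)|\le\{1-\mu(S_*)\}+\{1-\nu(S_*)\}$. By (8) and (9), the expectation in part (iii) is therefore at most

$$
2^{p+1}\big(e^{-N\delta/4}+e^{-cn\delta^2/16}\big)+\frac Cm+\frac1{r^2}\Big(\frac pq+\frac1T\sum_{t=1}^TD_t\Big). \tag{10}
$$

Since $N\ge n\succ p$ and $m\to\infty$, the result follows from (5). ∎

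## Supplementary Material

Neither section below is needed for Theorem 1.

### S1. Proof of Theorem 2

The conditions are as follows.

**(C.1)** Each $\nabla\log\pi(\theta\mid S,X_N)$ is $CN$-Lipschitz, and the bound in (A.3) holds at the observed data, without the expectation.

**(C.2)** For all $\theta\in\mathbb R^p$, $S\in\mathcal S$ and unit vectors $u$, both $\xi_S(\theta)/w(\theta)$ and $u^T\nabla\xi_S(\theta)/w(\theta)^{1/2}$ satisfy the tail bound in (B.2).

**(C.3)** Given $\theta^{(t)}$ and the mini-batch, the inner chain can be coupled with models $S_1',\dots,S_m'$, each with law $\pi(\cdot\mid\theta^{(t)},X_{n,N}^{(t)})$, so that the number $K$ of disagreements has second moment at most $C$.

Condition (C.3) holds for exact draws, and for inner chains satisfying a uniform Doeblin condition.

*Proof.* It suffices to verify (2) with $a\to0$. Condition on $\theta^{(t)}=\theta$ and suppress $t$ and $\theta$. Put $v_S=-\log\pi(S\mid\theta,X_N)\ge0$. Bayes' formula gives $\nabla\log\pi(\theta\mid S,X_N)=-\nabla f-\nabla v_S$, so $\zeta=m^{-1}\sum_k(N\nabla\xi_{S_k}-\nabla v_{S_k})$. Hence

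$$
\|\zeta\|\le N\max_S\|\nabla\xi_S\|+\frac Km\max_S\|\nabla v_S\|+\frac1m\sum_{k=1}^m\|\nabla v_{S_k'}\| . \tag{S1}
$$

If $J$ variables satisfy the tail bound in (B.2), integrating the union bound shows that their largest square has mean at most $\{1+\log(2J)\}/(cn)$. Apply this over $\mathcal S$ and over a $1/2$-net of the unit sphere with at most $5^p$ points. With $M=\max_S|\xi_S|$, we obtain

$$
EM\le C(p/n)^{1/2}w,\qquad E\max_S\|\nabla\xi_S\|^2\le C(p/n)w .
$$

This controls the first term of (S1). For the second, (A.1), (A.2) and (C.1) give $\max_S\|\nabla v_S\|^2\le CN^2pw$.

For the third, $\nabla v_S$ is $\Lambda$-Lipschitz with $\Lambda=CN$, so

$$
0\le v_S(\theta-\nabla v_S/\Lambda)\le v_S-\|\nabla v_S\|^2/(2\Lambda).
$$

This is the self-bounding property of nonnegative smooth functions; see Srebro et al. (2010). The law $\mu$ of $S_k'$ is proportional to $e^{-v_S+N\xi_S}$, and $\sum_Se^{-v_S}=1$. Thus $v_S\le-\log\mu(S)+2NM$. The entropy of $\mu$ is at most $\log|\mathcal S|\le p$, so

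$$
\sum_S\mu(S)\|\nabla v_S\|^2\le2\Lambda(p+2NM).
$$

Squaring (S1) and using $p\prec n\le N$ now gives $E_t\|\zeta\|^2\le CN^2\{p/m^2+(p/n)^{1/2}\}w$. Therefore (2) holds with $a=C\{p/m^2+(p/n)^{1/2}\}\to0$. ∎

### S2. The Rate for Long Inner Chains

Assume the conditions of Theorem 1(i). As in the original analysis, let $\tau=1$ and let $\zeta^{(t)}$ depend on the past only through $\theta^{(t)}$. To prove (3), we replace $\theta_*$ by a moving point $Y_t\sim\pi_*$. We use the known view of a Langevin step as one leapfrog step of Hamiltonian dynamics (Neal, 2011). For related couplings with the exact flow, see Chen et al. (2026).

Couple $Y_0\sim\pi_*$ optimally with $\theta^{(0)}$. Solve $y''=-\nabla f(y)$ with $y(0)=Y_t$ and $y'(0)=\eta_{t+1}$, and set $Y_{t+1}=y(\epsilon^{1/2})$. The flow preserves volume and energy, and hence the law $\pi_*\otimes N(0,I_p)$. Thus $Y_{t+1}\sim\pi_*$ and $E\|y(s)-Y_t\|^2\le s^2p$. Taylor's formula gives

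$$
Y_{t+1}=Y_t-\frac\epsilon2\{\nabla f(Y_t)+R\}+\epsilon^{1/2}\eta_{t+1},
$$

where

$$
R=\frac2\epsilon\int_0^{\epsilon^{1/2}}(\epsilon^{1/2}-s)\{\nabla f(y(s))-\nabla f(Y_t)\}\,ds,\qquad E\|R\|^2\le\frac{Q^2\epsilon p}9 .
$$

Repeat the expansion in Lemma 1(ii) with $\Delta=\theta^{(t)}-Y_t$ and $g=\nabla f(\theta^{(t)})-\nabla f(Y_t)$, replacing $\zeta$ and $E_t\zeta$ by $\zeta+R$ and $E_t\zeta+R$. The Gaussian terms cancel. Writing $\tilde D_t=E\|\theta^{(t)}-Y_t\|^2$, we get

$$
\tilde D_{t+1}\le(1-5\epsilon q/8)\tilde D_t+2\epsilon qa\,Ew(\theta^{(t)})+(4\epsilon/q)E\|R\|^2 .
$$

For large $N$, we have $a\le1/32$ and $Ew(\theta^{(t)})\le1+2p/q+2\tilde D_t\le2(1+\tilde D_t)$. Summing the geometric series gives

$$
W_2^2(\pi_t,\pi_*)\le\tilde D_t\le(1-\epsilon q/2)^tW_2^2(\pi_0,\pi_*)+8a+(Q/q)^2\epsilon p .
$$

With $a=C\{p/m^2+\epsilon Np/(mn)\}$, this proves (3). ∎
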